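# The effective number of observations of strongly mixing samples for stable learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Wu proved that their learning rates for regularized least square regression with independent samples persist, up to a logarithm, when the α-mixing coefficients satisfy $\alpha_i\le a\exp(-ci^b)$. They conjectured that $m$ such samples are worth almost $m$ independent ones, and asked whether stability analysis extends to dependent samples. We determine how far their conclusion extends to algorithms that are stable in the sense of being Lipschitz in each observation. For inputs in a cube of fixed dimension, the worst case effective number of observations, measured by the variance of these algorithms, is $m^{2-2/b}$ up to logarithms if $1<b<2$, and is of order $m$ if $b>2$. For this class of algorithms the conjecture holds exactly when $b\ge2$. The same loss appears in the expected generalization gap. If the input space is unrestricted, no strictly positive mixing rate guarantees more than a bounded effective number.

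**Keywords** Strong mixing condition · Algorithmic stability · Effective number of observations · Lower bounds · Regularized least square regression

**Mathematics Subject Classifications (2020)** Primary 68T05 · Secondary 60E15 · 60G10

## 1 Introduction

In least square regression one observes pairs $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with a common distribution $\rho$ on $Z=X\times Y$ and tries to recover $f_\rho(x)=\mathbb E(y|x)$. Here $X$ is a compact metric space and $Y\subset[-1,1]$. A Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ gives the estimator
$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

When the samples are dependent, one would like to know how many independent observations they are worth. For α-mixing coefficients bounded by $a\exp(-ci^b)$, the Bernstein inequality of Modha and Masry [11] suggests an *effective number of observations* of order $m^{b/(1+b)}$. Sun and Wu [13] found that (1.1) does much better. For every $b>0$, their rates agree with those they obtain for independent samples, up to a logarithm. They conjectured that the effective number, understood as the quantity that replaces $m$ in the rate of an algorithm, is close to $m$. They also asked whether other capacity independent methods, including the stability analysis of [1], can handle dependent samples.

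Later work supports the conjecture for sums [10] and for (1.1) [14]. Stability analysis was extended to ϕ-mixing and β-mixing samples by Mohri and Rostamizadeh [12], using independent blocks and the concentration inequality of [7]. These tools need control of dependence in total variation, which α-mixing does not provide at any positive rate [2, 3].

The aim of this paper is to answer the stability question for α-mixing samples, and so to test the conjecture on the class of stable algorithms. The answer changes at $b=2$. In fixed dimension, all stable algorithms obey the variance bound for independent samples, up to a constant, when $b>2$. When $b<2$ a power of $m$ is lost, even if the mixing is faster than geometric, and we find this power exactly. These lower bounds concern the class of stable algorithms and do not contradict the bounds of [13] for (1.1) itself.

The results are stated in Section 2 and proved in Sections 4–6. The upper bound follows by repeatedly halving the sample. For the lower bound we hide about $m^{1/b}$ parity equations in a stationary sequence. A gap of length $i$ erases each equation it meets, unless about $i^b$ terms of that equation cross the gap. In the latter case the equation causes a correlation of only $\exp(-ci^b)$. A stable algorithm can nevertheless count the equations.

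## 2 Main results

All sample sequences $z_i=(x_i,y_i)$ are strictly stationary. We write $C$ and $c_0$ for positive constants that are independent of $m$ and may change from line to line.

**Definition 2.1** The coefficient $\alpha_i$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $k$, all $A\in\sigma(z_t:t\le k)$ and all $B\in\sigma(z_t:t\ge k+i)$. For $a,b,c>0$ we consider the condition
$$\alpha_i\le a\exp(-ci^b),\qquad i\ge1.\tag{2.1}$$

Let $d\le1$ be a metric on $Z$. On $Z_D=[0,1]^D\times[-1,1]$ we always take $d(z,z')=\min\{1,\|z-z'\|_\infty\}$.

**Definition 2.2** A map $A$ from $Z^m$ to a separable Hilbert space is *$\tau$-stable* if
$$\|A(\mathbf z)-A(\mathbf z')\|\le\tau\sum_{i=1}^m d(z_i,z_i')\qquad\text{for all }\mathbf z,\mathbf z'.$$
For a given sample sequence, put
$$\sigma_m^2=\sup\big\{\mathbb E\|A(\mathbf z)-\mathbb EA(\mathbf z)\|^2:\ A\text{ is 1-stable}\big\}.$$

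Replacing one observation moves the output of a $\tau$-stable algorithm by at most $\tau$. Our lower bounds therefore also apply to this usual form of stability. For the discrete metric the two notions coincide.

The scheme (1.1) is an example. If $\mathbf z,\mathbf z'$ differ only at $i$ and $L_{\mathbf x}=\frac1m\sum_jK_{x_j}\otimes K_{x_j}$, the normal equations give
$$f_{\mathbf z,\gamma}-f_{\mathbf z',\gamma}=\tfrac1m(L_{\mathbf x}+\gamma I)^{-1}\big\{(y_i-f_{\mathbf z',\gamma}(x_i))K_{x_i}-(y_i'-f_{\mathbf z',\gamma}(x_i'))K_{x_i'}\big\}.$$
Since $\|f_{\mathbf z',\gamma}\|_K\le\gamma^{-1/2}$, the scheme is $C/(m\gamma^{3/2})$-stable on $Z_D$ whenever $\gamma\le1$ and $x\mapsto K_x$ is Lipschitz.

We always have $\sigma_m\le m$. For independent samples the Efron–Stein inequality gives $\sigma_m^2\le m/2$. The largest variance of a $(1/m)$-stable algorithm is $\sigma_m^2/m^2$, so $m^2/\sigma_m^2$ is the effective number of observations for stable algorithms.

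**Theorem 2.3** *Suppose that $Z$ is covered by at most $C_0\varepsilon^{-D_0}$ balls of radius $\varepsilon$ for every $0<\varepsilon\le1$, and that (2.1) holds. Then for $m\ge2$,*
$$\sigma_m\le C\begin{cases}(m\log m)^{1/b}&\text{if }b<2,\\ \sqrt m\,(\log m)^{3/2}&\text{if }b=2,\\ \sqrt m&\text{if }b>2,\end{cases}$$
*where $C$ depends only on $a,b,c,C_0,D_0$. For a fixed finite $Z$ the logarithm in the first case can be omitted.*

Our main result is that the exponent $1/b$ cannot be improved.

**Theorem 2.4** *Let $1<b<2$, $a,c>0$ and $Z=Z_1$.*

(i) *For every large $m$ there is a sequence satisfying (2.1), with values in a finite set independent of $m$, for which*
$$\sigma_m\ge c_0\,m^{1/b}/\log m.$$

(ii) *There is a single sequence satisfying (2.1) for which, for all large $m$,*
$$\sigma_m\ge m^{1/b}\exp\big(-C\sqrt{\log m}\big).$$

**Corollary 2.5** *Fix $D\ge1$ and $a,b,c>0$. Let $m_*$ be the infimum of $m^2/\sigma_m^2$ over all sequences in $Z_D$ satisfying (2.1). Then*
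$$\lim_{m\to\infty}\frac{\log m_*}{\log m}=\begin{cases}0&\text{if }b\le1,\\ 2-2/b&\text{if }1<b<2,\\ 1&\text{if }b\ge2.\end{cases}$$
*If $b>2$, then $m_*$ has exact order $m$.*

This compares with the earlier effective numbers as follows.

1. For stable algorithms in fixed dimension, the conjectured value $m^{1-o(1)}$ is correct if and only if $b\ge2$.
2. The order $m^{b/(1+b)}$ of [11] is too large for this class when $b<\sqrt2$, and too small when $b>\sqrt2$.
3. For fixed $\gamma$, the scheme (1.1) is $O(1/m)$-stable, and its expected sample error is $O(m^{-1/2})$ for every $b>0$ by [13, Proposition 4.1]. When $b<2$, a variance bound of this order does not follow from stability alone.

The algorithms behind Theorem 2.4 use the order of the observations. In high dimension this can be avoided at a small cost in the exponent.

**Theorem 2.6** *Let $1<b<2$, $c>0$, $a\ge\exp(c)/4$ and $D\ge1$. For every large $m$ there are a sequence in $Z_{2D+1}$ satisfying (2.1) and a permutation invariant, real valued, 1-stable map with standard deviation at least $c_0\,m^{1/b-5/D}/\log m$.*

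The bounds in [13] involve no covering numbers. For stability analysis some restriction on the input space is unavoidable.

**Proposition 2.7** *Let $a_1,a_2,\dots$ be any positive numbers and let $m\ge2$. There are a finite $Z$ with the discrete metric and a sequence in $Z$ such that $\alpha_i\le a_i$ for all $i$ and $\sigma_m\ge m/18$.*

We next give two consequences for learning. Write $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $\mathcal E_{\mathbf z}(f)$ be its empirical version. For independent samples, a $\tau$-stable algorithm with values in the unit ball of $\mathcal H_K$ has expected generalization gap $O(\tau)$, by the argument of [1].

**Corollary 2.8** *Under (2.1), every $\tau$-stable $A$ with values in the unit ball of $\mathcal H_K$ satisfies*
$$\big|\mathbb E\big[\mathcal E(A(\mathbf z))-\mathcal E_{\mathbf z}(A(\mathbf z))\big]\big|\le C\tau\sigma_m/\sqrt m .$$
*Conversely, let $1<b<2$ and $Z=Z_1$, and suppose the constant function $\mathbf 1$ lies in that unit ball. For every large $m$ there are a sequence satisfying (2.1) and such an algorithm, with $\tau=1/m$, whose expected gap is at least $c_0\tau m^{1/b-1/2}/\log m$.*

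Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. Suppose that $L_K^{-r}f_\rho\in L^2_{\rho_X}$ with $\frac12\le r\le1$, and take $\gamma=m^{-1/(2r+1)}$. By [13, Corollary 2.6], condition (2.1) with any $b>0$ gives
$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\big(m^{-r/(2r+1)}\big)\quad\text{in probability}.\tag{2.2}$$
A stable perturbation that is harmless for independent samples can destroy this rate.

**Corollary 2.9** *Let $Z=Z_1$, $\mathbf 1\in\mathcal H_K$ with $\|\mathbf 1\|_K\le1$, $a,c>0$, $\frac12\le r\le1$ and $1<b<\frac{2r+1}{r+1}$. With $\gamma=m^{-1/(2r+1)}$, there are algorithms $A_m$ with the following properties.*

(i) *The map $\mathbf z\mapsto A_m(\mathbf z)-f_{\mathbf z,\gamma}$ is $(1/m)$-stable.*

(ii) *They attain the rate (2.2) for independent samples from every $\rho$ with $L_K^{-r}f_\rho\in L^2_{\rho_X}$.*

(iii) *For one sequence satisfying (2.1) with $f_\rho=0$, and all large $m$, with probability at least $c_0$,*
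$$\|A_m(\mathbf z)-f_\rho\|_{\rho_X}\ge m^{-(1-1/b)}\exp\big(-C\sqrt{\log m}\big).$$

The rate in (iii) is slower than (2.2) by a power of $m$.

The closest earlier results that we know come from ergodic theory. Martin [8] showed that a finite valued sequence with faster than geometric α-mixing is isomorphic to a Bernoulli shift; see also [3, Section 2.7]. Theorem 2.3 is a quantitative relative of that result, and uses the familiar device of passing from α to total variation by counting atoms. Mixing sequences whose remote past and future together determine the present were constructed in [2, 4]. Our examples also hide dependence from observers who see only one side. We use inner products modulo 2 for this, as in [5]. Lemma 3.4 below is a form of the counting argument that relates concentration to likelihoods in [9].

## 3 Preliminaries

This section collects the tools for the lower bounds. The maximal correlation $\operatorname{Cor}(U,V)$ is the supremum of $|\operatorname{Cov}(f(U),f'(V))|$ over functions with second moments at most 1. The following theorem is due to Csáki and Fischer; see [3, Theorem 5.1] and [15].

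**Lemma 3.1** *For countably many independent pairs $(U_t,V_t)$, we have $\operatorname{Cor}((U_t)_t,(V_t)_t)=\sup_t\operatorname{Cor}(U_t,V_t)$.*

The next statement is Lindsey's lemma; see [5].

**Lemma 3.2** *Let $u,v$ be independent uniform vectors over $\mathbb F_2$, and let $M$ be a matrix of rank $\nu$. Then*
$$\big|\mathbb E\,f(u)f'(v)(-1)^{u^TMv}\big|\le2^{-\nu/2}\|f\|_2\|f'\|_2 .$$

*Proof* The average of $f(u)(-1)^{u^TMv}$ over $u$ is the Fourier coefficient $\hat f(Mv)$. Since $Mv$ is uniform on $2^\nu$ points, Parseval's identity gives $\mathbb E\hat f(Mv)^2\le2^{-\nu}\|f\|_2^2$. Apply the Cauchy–Schwarz inequality. □

**Lemma 3.3** *Let $\eta=(\eta_t)_{t\in\mathbb Z}$ be independent variables, called the environment. Suppose that*

(a) *for each finite interval $I$, the conditional law of $(z_t)_{t\in I}$ given $\eta$ depends only on $(\eta_t)_{t\in I}$;*

(b) *conditionally on $\eta$, $\operatorname{Cor}((z_t)_{t\le k},(z_t)_{t\ge k+i})\le a_i$ for all $k$.*

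*Then $\alpha_i\le a_i$.*

*Proof* It suffices to consider past and future events $A,B$ that depend on finitely many times. By (b), $|P(A\cap B|\eta)-P(A|\eta)P(B|\eta)|\le a_i$. By (a), the variables $P(A|\eta)$ and $P(B|\eta)$ are independent. Take expectations. □

Our algorithms come from the fact that every log-likelihood is close to a Lipschitz function. Let $d_H$ be the Hamming distance.

**Lemma 3.4** *Let $\omega$ be a random word of length $\ell$ over $Q$ letters, with probability mass function $\mathsf P$. Put $\lambda=\log_2(\ell Q)$ and*
$$G(\omega)=\max_{\omega'}\{\log_2\mathsf P(\omega')-\lambda d_H(\omega,\omega')\}.$$
*Then $G$ is $\lambda$-Lipschitz. The difference $\Delta=G(\omega)-\log_2\mathsf P(\omega)$ satisfies $\Delta\ge0$, $\mathbb E2^\Delta\le3$ and $\|\Delta\|_2\le3$.*

*Proof* The Lipschitz property and $\Delta\ge0$ are immediate. Moreover,
$$\mathbb E2^\Delta\le\sum_\omega2^{G(\omega)}\le\sum_{\omega'}\mathsf P(\omega')\sum_\omega2^{-\lambda d_H(\omega,\omega')}\le(1+Q2^{-\lambda})^\ell\le3 .$$
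The last claim follows from $t^2\le2\cdot2^t$ for $t\ge0$. □

Finally, let $S_n=y_1+\dots+y_n$ be a sum of independent uniform signs. Symmetry, $P(S_n=0)\le\frac12$ and $\mathbb E|S_n|\ge\sqrt{n/3}$ give
$$P(S_n>0)\ge\tfrac14,\qquad\mathbb E\big[S_n1_{\{S_n>0\}}\big]\ge\tfrac14\sqrt n.\tag{3.1}$$

## 4 Upper bounds

Note that $\sigma_m$ is nondecreasing in $m$, since an algorithm may ignore observations.

**Proposition 4.1** *If $Z$ is covered by $N$ balls of radius $1/n$, then for every integer $i\ge1$,*
$$\sigma_{2n}\le\sqrt2\,\sigma_n+i+3+2nN^n\sqrt{\alpha_i}.$$

*Proof* Let $A$ be 1-stable on $Z^{2n}$. If $i>n$, replacing the second half of the sample by fixed points gives $\sigma_{2n}\le\sigma_n+n$, which suffices.

Let $i\le n$, and put $U=(z_1,\dots,z_n)$ and $V=(z_{n+i},\dots,z_{2n})$. Let $B(U,V)$ be the value of $A$ when the $i-1$ intermediate observations are replaced by a fixed point. Let $\pi$ round each observation to the center of a ball containing it. Then
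$$\|A(\mathbf z)-B(\pi U,\pi V)\|\le i+1.$$

Take independent $U',V'$ with the laws of $U,V$, and let $\bar B=\mathbb EB(U',V')$. Both $B(\cdot,v)$ and $\mathbb EB(U',\cdot)$ are 1-stable. Conditioning on $V'$ therefore gives $\mathbb E\|B(U',V')-\bar B\|^2\le2\sigma_n^2$. Rounding changes $B$ by at most 2.

The laws of $(\pi U,\pi V)$ and $(\pi U',\pi V')$ live on a set of at most $N^{2n}$ points, and differ by at most $\alpha_i$ at each point. Since $\|B-\bar B\|\le2n$,
$$\mathbb E\|B(\pi U,\pi V)-\bar B\|^2\le(\sqrt2\sigma_n+2)^2+4n^2N^{2n}\alpha_i .$$
The triangle inequality and $\mathbb E\|A-\mathbb EA\|^2\le\mathbb E\|A-\bar B\|^2$ complete the proof. □

*Proof of Theorem 2.3* With $N\le C_0n^{D_0}$ and $i=\lceil C(n\log 2n)^{1/b}\rceil$, the last term in Proposition 4.1 is at most 1. Iterating from $\sigma_1\le1$ gives
$$2^{-k/2}\sigma_{2^k}\le1+C\sum_{j=0}^{k-1}2^{j(1/b-1/2)}(j+1)^{1/b}.$$
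The sum is $O(2^{k(1/b-1/2)}k^{1/b})$, $O(k^{3/2})$ or $O(1)$ according as $b<2$, $b=2$ or $b>2$. Choose $k$ with $2^{k-1}<m\le2^k$. If $Z$ is finite, then $N$ is bounded and $i=\lceil Cn^{1/b}\rceil$ suffices. □

## 5 Lower bounds

In this section the outputs $y_t$ are independent uniform signs. We begin with the simple case in which the input space may grow with $m$.

*Proof of Proposition 2.7* Let $n=\lfloor m/2\rfloor$, and choose $h$ with $2^{-h/2}\le\min_{i\le n}a_i$. Given the outputs, choose independently for each $t$ a uniform solution $(u_t,\xi_t,u_t',\xi_t')\in(\mathbb F_2^h\times\mathbb F_2)^2$ of
$$\xi_t+\xi_t'+u_t\cdot u_t'=1_{\{y_{t+1}+\dots+y_{t+n}>0\}}.\tag{5.1}$$
Put $x_t=(u_t,\xi_t,u'_{t-n},\xi'_{t-n})$.

Each half of a solution is uniform. The two halves have joint density $1\pm(-1)^{\xi+\xi'+u\cdot u'}$, so their maximal correlation is at most $2^{-h/2}$ by Lemma 3.2. Lemmas 3.1 and 3.3, with the outputs as environment, give $\alpha_i\le2^{-h/2}$ for $i\le n$ and $\alpha_i=0$ for $i>n$.

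Let $F$ count the $t\in[1,n]$ for which the left side of (5.1) equals 1. Each input enters at most one term, so $F$ is 1-stable. By (3.1), $\mathbb E[FS_{2n}]\ge n^{3/2}/4$. Hence $F$ has standard deviation at least $n/(4\sqrt2)\ge m/18$. □

With a fixed alphabet, an equation must be spread over many observations to keep its correlation small. We first construct one nonstationary block of such equations.

Fix $1<b<2$ and $a,c>0$. Choose an integer $h\ge4+4b/(b-1)$ such that
$$2^{1-hi^b/2000}\le a\exp(-ci^b)\qquad\text{for all }i\ge1.\tag{5.2}$$
For a large integer $g$, put $s=\lceil g^{b-1}\rceil$ and $n=gs$, so that $g^b\le n\le2g^b$. Define nested windows
$$W_j=[-L_j,R_j],\qquad L_j=n+js,\quad R_j=L_j+j,\qquad 1\le j\le g.$$
They all contain $[-n,n]$ and lie in $[-2n,3n]$.

A *site* is a nonzero integer $p$. It carries a variable $w_p=(u_p,\xi_p)\in\mathbb F_2^h\times\mathbb F_2^h$, and we call the $h$ coordinates of $\xi_p$ its *mask bits*. Each window will own some mask bits, placed more densely near its ends.

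**Lemma 5.1** *For large $g$ there are pairwise disjoint sets $B_1,\dots,B_g$ of mask bits with the following properties.*

(i) *The bits of $B_j$ lie in $W_j$, and there is one at each endpoint of $W_j$.*

(ii) *If $-L_j\le k<k+i\le R_j$ and $B_j$ has no bit strictly between $k$ and $k+i$, then*
$$\nu_j:=\min\{L_j,\ L_j+k+1,\ R_j-k-i+1\}\ge i^b/1000 .$$

*Proof* In each of the negative and positive halves of $W_j$, number the sites by their *depth* $1,2,\dots$, starting at the endpoint of $W_j$. Cut the half into consecutive pieces, where the piece starting at depth $e$ has length $\lfloor e^{1/b}\rfloor$. Discard the last piece if it is incomplete. The first piece is the endpoint alone.

A piece containing depth $e$ starts at depth at least $e/2$, so its length is at least $e^{1/b}/4$. The depths of a fixed site $p$ in different windows differ by at least $s$. Summing over the pieces of all windows and using $s\ge g^{b-1}$, we obtain
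$$\sum_{I\ni p}\frac1{|I|}\le4+4\sum_{t=1}^{g-1}(ts)^{-1/b}\le4+\frac{4b}{b-1}\,g^{1-1/b}s^{-1/b}\le h .$$
Thus a family of pieces with union $U$ has at most $h|U|$ members, and $h|U|$ is the number of mask bits in $U$. By Hall's marriage theorem, each piece can be assigned a distinct mask bit at one of its sites. Let $B_j$ consist of the bits assigned to the pieces of $W_j$. This gives (i).

For (ii), the case $i\le3$ is trivial because $\nu_j\ge1$. Let $i\ge4$. A run of at least $3e^{1/b}$ consecutive depths starting at $e$ contains a whole piece. Indeed, a piece begins within $e^{1/b}$ steps and has length at most $2e^{1/b}$. The gap $(k,k+i)$ contains no piece of $W_j$, so $i\le2+6(3n)^{1/b}\le n/2$ for large $g$.

One half of $W_j$ contains at least $(i-2)/2\ge i/4$ sites of the gap. If $e$ is their least depth, then $2\le e\le3n$ and $e>(i/12)^b$. The term of $\nu_j$ belonging to this side equals $e-1$. The other two terms are at least $n-i\ge n/2$. Hence $\nu_j\ge e/6\ge i^b/864$. □

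Let $\mu_0$ be the law under which all $w_p$ are independent and uniform. Let $\mu$ be $\mu_0$ conditioned on the equations
$$\sum_{\xi\in B_j}\xi+\sum_{q=1}^{L_j}u_{-q}\cdot u_{q+j}=0\quad\text{in }\mathbb F_2,\qquad1\le j\le g.\tag{5.3}$$
Let $\chi_j=1$ if equation $j$ holds, and $\chi_j=-1$ otherwise. Each equation has its own mask bits, so $\mu$ has density $\prod_j(1+\chi_j)$ with respect to $\mu_0$.

**Lemma 5.2** *Under $\mu$ the following hold.*

(i) *For every interval $I$, finite or not, the density of $(w_p)_{p\in I}$ is $\prod_{j:W_j\subset I}(1+\chi_j)$.*

(ii) *For all $k$ and all $i\ge1$, $\operatorname{Cor}((w_p)_{p\le k},(w_p)_{p\ge k+i})\le a\exp(-ci^b)$.*

*Proof* Averaging over any bit of $B_j$ removes the factor $1+\chi_j$ and affects no other factor. If $W_j\not\subset I$, then an endpoint of $W_j$ lies outside $I$. This proves (i).

For (ii), let $f_-,f_+$ be functions of finitely many sites in $(-\infty,k]$ and $[k+i,\infty)$ respectively, with norms at most 1 in $L^2(\mu)$. Let $D_-,D_+$ be the densities on these half-lines. In computing $\mathbb E_\mu f_-f_+$, first average out all equations with a mask bit in the gap. Each remaining window has both endpoints outside the gap, so it either lies in one of the half-lines or crosses the gap. Let $\mathcal C$ index the crossing ones. Expanding their factors gives
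$$\operatorname{Cov}_\mu(f_-,f_+)=\sum_{\emptyset\ne J\subset\mathcal C}\mathbb E_{\mu_0}\Big[f_-D_-\,f_+D_+\prod_{j\in J}\chi_j\Big].\tag{5.4}$$

Fix $J$ and the variables in the gap. Let $\mathbf u_\pm$ collect the $u_p$ on the two sides. Then
$$\prod_{j\in J}\chi_j=\varphi_-\varphi_+(-1)^{\mathbf u_-^T(M\otimes I_h)\mathbf u_+},$$
where each sign $\varphi_\pm$ depends on one side only. The matrix $M$ has a 1 in row $-q$ and column $q+j$ exactly when $j\in J$, $1\le q\le L_j$, $-q\le k$ and $q+j\ge k+i$.

Now let $j=\max J$. There are $\nu_j$ values of $q$ with $\max\{1,-k,k+i-j\}\le q\le L_j$. For each of them, the last nonzero entry of row $-q$ is in column $q+j$. These rows are linearly independent, so $M\otimes I_h$ has rank at least $h\nu_j$.

Let $\tilde f_\pm(\mathbf u_\pm)$ be the average of $f_\pm D_\pm\varphi_\pm$ over the mask bits. For every fixed $\mathbf u_\pm$, the average of $D_\pm$ over the mask bits is 1. Jensen's inequality therefore gives $\|\tilde f_\pm\|_{L^2(\mu_0)}\le1$. By Lemma 3.2, the term $J$ in (5.4) has absolute value at most $2^{-h\nu_j/2}$.

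Write $\mathcal C=\{j_0<j_1<\cdots\}$. There are $2^t$ sets $J$ with maximum $j_t$. By Lemma 5.1 and the definition of $\nu_j$, we have $\nu_{j_t}\ge i^b/1000+ts$. So (5.4) is bounded in absolute value by
$$2^{-hi^b/2000}\sum_{t\ge0}2^{t(1-hs/2)}\le2^{1-hi^b/2000}.$$
Now apply (5.2). □

We next make the construction stationary. Let $\zeta_t$, $t\in\mathbb Z$, be independent Bernoulli variables of mean $1/n$, independent of the outputs. Call $t$ a *center* if $\zeta_t=1$. Given $(y,\zeta)$, attach independent blocks $w^t$ to the centers. The block $w^t$ has law $\mu$ if $y_{t+1}+\dots+y_{t+n}>0$, and law $\mu_0$ otherwise.

If $t^-<i<t^+$ are the nearest centers strictly to the left and right of $i$, put
$$v_i=\big(\zeta_i,\ w^{t^-}_{i-t^-},\ w^{t^+}_{i-t^+}\big)\in\Sigma:=\{0,1\}\times\mathbb F_2^{4h}.$$
Thus each block is displayed from the previous center to the next one. The alphabet $\Sigma$ does not depend on $g$.

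We may also perform this construction for several large values $g_1,g_2,\dots$ at once, called *levels*. The levels share the outputs and are conditionally independent given them.

**Lemma 5.3** *For finitely or countably many levels, the sequence $(v_i^{(1)},v_i^{(2)},\dots;y_i)$ is stationary and satisfies (2.1).*

*Proof* The construction commutes with shifts. We apply Lemma 3.3, taking as environment the outputs and the variables $\zeta_t$ of all levels.

Consider one level and a finite interval $I$. Call $(t,j)$ *active in $I$* if

- $t$ is a center and $t+W_j\subset I$;
- there is no other center in the interior of $t+W_j$;
- $y_{t+1}+\dots+y_{t+n}>0$.

These conditions involve only the environment in $I$. The sites of $w^t$ displayed in $I$ are the sites of an interval. By Lemma 5.2(i), the block entries displayed in $I$ are therefore conditionally uniform, subject to the translated equations (5.3) for the active pairs. This proves condition (a).

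Given the environment, the past and the future are functions of $((w_p^t)_{p\le k-t})_t$ and $((w_p^t)_{p\ge k+i-t})_t$, taken over all levels. The blocks are independent, so (b) follows from Lemmas 3.1 and 5.2(ii). □

The same description gives the likelihood. For one level, let $\omega=((v_i,y_i))_{i=1}^\ell$, and let $N$ be the number of pairs active in $[1,\ell]$. Almost surely,
$$\log_2\mathsf P(\omega)=\log_2\mathsf P(\zeta_1,\dots,\zeta_\ell)-(4h+1)\ell+N.\tag{5.5}$$

Suppose $\ell\ge7n$. Every pair $(t,j)$ contributes a nonnegative amount to $\mathbb E[NS_\ell]$. If $3n<t\le4n$, the first two conditions of activity hold with probability at least $n^{-1}(1-1/n)^{5n}\ge4^{-5}/n$. The centers are independent of the outputs, so (3.1) yields
$$\mathbb E[S_\ell\log_2\mathsf P(\omega)]=\mathbb E[NS_\ell]\ge4^{-6}g\sqrt n.\tag{5.6}$$

**Lemma 5.4** *Let $\ell=7n$, let $G$ be the function of Lemma 3.4 for $\omega$, and let $\omega^+=((v_i,y_i))_{i=\ell+1}^{2\ell}$. For large $g$,*
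$$\mathbb E[G(\omega)S_\ell]\ge4^{-7}g\sqrt n,\qquad P\big(G(\omega)-G(\omega^+)\ge g/2\big)\ge4^{-16}.$$

*Proof* The first bound follows from (5.6) and $|\mathbb E[\Delta S_\ell]|\le3\sqrt{7n}$.

For the second, consider the event that $[1,2\ell]$ contains exactly one center $t$, that $3n<t\le4n$, and that $y_{t+1}+\dots+y_{t+n}>0$. Its probability is at least $\frac14(1-1/n)^{14n}\ge4^{-15}$. On this event, (5.5) gives
$$\log_2\mathsf P(\omega)-\log_2\mathsf P(\omega^+)=g-\log_2(n-1)\ge3g/4 .$$
Finally, $\Delta(\omega)\ge0$ and $P(\Delta(\omega^+)>g/4)\le3\cdot2^{-g/4}$. □

*Proof of Theorem 2.4* Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$, and store the levels as digits:
$$x_i=\sum_k2v_i^{(k)}(2|\Sigma|)^{-k}\in[0,1].$$
By Lemma 5.3, the sequence $z_i=(x_i,y_i)$ satisfies (2.1).

Two numbers of this form whose $k$-th digits differ are at distance at least $(2|\Sigma|)^{-k}$. Take $g,n,\ell,\lambda,G$ from level $k$, as in Lemma 5.4. Then $F=(2|\Sigma|)^{-k}G/\lambda$ is a 1-stable function of $\ell$ observations of this form. Extend it to $Z_1^\ell$ with the same Lipschitz constant by McShane's theorem. For $m\ge2\ell$, put
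$$T(\mathbf z)=F(z_1,\dots,z_\ell)-F(z_{\ell+1},\dots,z_{2\ell}),\qquad\Phi=(2|\Sigma|)^{-k}g/\lambda .$$
The map $T$ is also 1-stable. Lemma 5.4 gives
$$\mathbb E[FS_\ell]\ge4^{-7}\Phi\sqrt n,\qquad P(T\ge\Phi/2)\ge4^{-16}.\tag{5.7}$$
By the Cauchy–Schwarz inequality, $\sigma_m\ge c_0\Phi$.

For (i), use one level, with the largest $g$ for which $14n\le m$. Then $n\ge c_0m$, $g\ge c_0m^{1/b}$ and $\lambda\le C\log m$. Hence $\Phi\ge c_0m^{1/b}/\log m$.

For (ii), use the levels $g_k=2^{(k+k_0)^2}$ with a large fixed $k_0$. Given $m$, take the largest $k$ with $14n_k\le m$. Then $k\le\sqrt{\log_2m}$ and $m<28g_{k+1}^b$, while $g_{k+1}/g_k=2^{2(k+k_0)+1}$. Hence $\Phi\ge m^{1/b}\exp(-C\sqrt{\log m})$. □

*Proof of Theorem 2.6* Use the level chosen for Theorem 2.4(i), and let $\omega$ be its word of length $m$. By (5.6), $\log_2\mathsf P(\omega)$ has standard deviation at least $c_0m^{1/b}$.

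Let $q=\lceil m^{5/D}\rceil$. Take independent uniform tags $\theta_i$ in $\Theta=\{1/q,2/q,\dots,1\}^D$, independent of everything else, and use the inputs $(x_i,\theta_i,\theta_{i+1})$. For $i\ge2$, the tags on the two sides of a gap are independent, so conditioning on them shows that (2.1) still holds. Also $\alpha_1\le\frac14\le a\exp(-c)$.

The enlarged alphabet has $Q=2|\Sigma||\Theta|^2$ letters. Call a word *linked* if it has the form $\hat\omega=((\omega_i,\theta_i,\theta_{i+1}))_{i=1}^m$ with all $m+1$ tags distinct. The tags determine the order, so two different linked words are never rearrangements of each other. With $\lambda=\log_2(mQ)\le C\log m$, define for every word
$$\hat G(\hat\omega)=\max\{\log_2\mathsf P(\omega')-\lambda d_H(\pi\hat\omega,\hat\omega')\},$$
where the maximum is over linked words $\hat\omega'$ and permutations $\pi$. This function is permutation invariant and $\lambda$-Lipschitz.

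On linked words, $\hat\Delta=\hat G(\hat\omega)-\log_2\mathsf P(\omega)$ is nonnegative, and
$$\mathbb E\big[2^{\hat\Delta};\ \hat\omega\text{ linked}\big]\le|\Theta|^{-m-1}\sum_{\hat\omega'\text{ linked}}\mathsf P(\omega')\sum_{\hat\omega\text{ linked}}\max_\pi2^{-\lambda d_H(\pi\hat\omega,\hat\omega')}\le3 .$$
Indeed, the rearranged words in the inner sum are distinct, so that sum is at most $(1+Q2^{-\lambda})^m$. The sample fails to be linked with probability at most $m^2/|\Theta|\le m^{-3}$, and $|\hat\Delta|\le Cm\log m$ almost surely. Hence $\|\hat\Delta\|_2\le C$, and $\hat G$ has standard deviation at least $c_0m^{1/b}$.

Distinct letters are at distance at least $c_0m^{-5/D}$, so $c_0m^{-5/D}\hat G/\lambda$ is 1-stable. Extend it to $Z_{2D+1}^m$ and average the extension over permutations. □

## 6 Learning rates

We now deduce the corollaries of Section 2.

*Proof of Corollary 2.5* For $1<b<2$, combine Theorems 2.3 and 2.4, regarding $Z_1$ as a subset of $Z_D$.

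For $b\ge2$, Theorem 2.3 gives the lower bound on $m_*$. Independent signs and $A(\mathbf z)=S_m/2$ give $m_*\le4m$.

For $b\le1$, we have $m_*\ge1$. A sequence satisfying (2.1) with an exponent $b'>1$ also satisfies it with $b$. Apply Theorem 2.4 and let $b'\downarrow1$. □

*Proof of Corollary 2.8* Let $V=\frac1m\sum_iy_iK_{x_i}$. For $f\in\mathcal H_K$,
$$\mathcal E(f)-\mathcal E_{\mathbf z}(f)=\langle f\otimes f,\mathbb EL_{\mathbf x}-L_{\mathbf x}\rangle_{HS}+2\langle f,V-\mathbb EV\rangle_K+\mathbb Ey^2-\frac1m\sum_iy_i^2 .$$
Bounded Hilbert space valued functions $\xi,\xi'$ of observations at distance $i$ satisfy
$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le15\alpha_i\|\xi\|_\infty\|\xi'\|_\infty$$
by [6]. As in [13, Lemma 5.1], both $L_{\mathbf x}$ and $V$ therefore have variance at most $C/m$. Put $f=A(\mathbf z)$ and take expectations. The two inner products become covariances. Since $A$ is $\tau$-stable and $A\otimes A$ is $2\tau$-stable, the Cauchy–Schwarz inequality gives the upper bound.

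For the converse, use the sequence and the function $F$ from the proof of Theorem 2.4(i). Set $A(\mathbf z)=m^{-1}(F-\mathbb EF)\mathbf 1$. This map is $(1/m)$-stable and takes values in the unit ball. Its gap equals $2(F-\mathbb EF)S_m/m^2$. By condition (a), verified in Lemma 5.3, the outputs after time $\ell$ are independent of $F$. So (5.7) bounds the expected gap below by
$$c_0\Phi\sqrt n/m^2\ge c_0\,m^{-1}m^{1/b-1/2}/\log m.\qquad\square$$

*Proof of Corollary 2.9* Take $T$ from the proof of Theorem 2.4(ii), with $T=0$ for small $m$, and put
$$A_m(\mathbf z)=f_{\mathbf z,\gamma}+m^{-1}T(\mathbf z)\mathbf 1 .$$
Property (i) is clear. For independent samples from any $\rho$, we have $\mathbb ET=0$ and $\mathbb ET^2\le m/2$. The perturbation is then $O(m^{-1/2})$ in probability, and (2.2) gives (ii).

For the sequence of Theorem 2.4(ii), no pair is active in a one-point interval. Thus $x_i$ is independent of $y_i$, and $f_\rho=0$. By (5.7), with probability at least $4^{-16}$ the perturbation has norm at least $m^{1/b-1}\exp(-C\sqrt{\log m})$. The assumption on $b$ means that $1-1/b<r/(2r+1)$. So $\|f_{\mathbf z,\gamma}\|_{\rho_X}$ is of smaller order in probability by (2.2), and (iii) follows. □

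## 7 Discussions

We have determined the exponent of the effective number of observations for stable algorithms under (2.1), in fixed dimension. It shows what the integral operator technique of [13] uses beyond stability. The scheme (1.1) depends on the sample only through two averages in Hilbert spaces, whose variances are controlled as soon as $\sum_i\alpha_i<\infty$. A general stable algorithm can detect relations among many observations at once. It needs $b\ge2$ for a bound with the same exponent, as well as a restriction on the input space.

Several questions remain. Our upper and lower bounds differ by logarithmic factors, and we do not know whether $\sigma_m=O(\sqrt m)$ when $b=2$. For permutation invariant algorithms, Theorem 2.6 approaches the exponent $1/b$ only as the dimension grows. We have also not treated input spaces whose metric entropy grows like a power of $1/\varepsilon$, which lie between Theorem 2.3 and Proposition 2.7.
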